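# Limits of the high-dimensional brain

Claude

*Autonomous unpublished manuscript*

### The best log-concave stimuli for group selectivity, to second order

**Abstract.** A threshold neuron with $n$ synapses can respond to $m$ random stimuli and ignore $e^{\alpha n}$ others. For stimuli uniform in a ball, fixed $m\ge2$ and $n\to\infty$, a theorem of Tyukin, Gorban, Calvo, Makarova and Makarov yields the exponent $\alpha=\frac12\ln\frac m{m-1}=\frac1{2m}+\frac1{4m^2}+O(m^{-3})$. We determine, to second order in $1/m$, how far this exponent can be raised when the weights are arbitrary and the stimuli have any log-concave distribution. We show that: i) every log-concave family has exponent $\frac1{2m}+O(m^{-2})$; ii) the largest exponent is $\frac1{2m}+\frac7{12m^2}+o(m^{-2})$ as $m\to\infty$, and the intersection of a simplex with a ball attains it to this order; iii) among centrally symmetric log-concave families the ball is optimal to this order. For each $m\ge2$, no log-concave family has more than twice the exponent obtained for the ball. The sharp bounds come from a dimension-free expansion of the entropy of a sum. They use the Kannan–Lovász–Simonovits theorem and the Chen–Klartag third-moment inequality, both from 2026 preprints.

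**Keywords:** Neural memories · Perceptron · Stochastic separation theorems · Log-concave distributions · Entropy

## 1 Introduction

Some neurons in the human medial temporal lobe respond to a few stimuli out of a very large number [2], and they can acquire a new association within a few trials [3]. Tyukin, Gorban, Calvo, Makarova and Makarov [1] traced these abilities to the number $n$ of synaptic inputs. They modelled stimuli as independent uniform points of a ball, and aligned the weights of a perceptron with the mean of $m$ relevant stimuli. Their Theorem 2, with its auxiliary parameters taken small, shows that this neuron detects the whole group and rejects $e^{\alpha n}$ background stimuli whenever

$$\alpha<\frac12\ln\frac m{m-1}=\frac1{2m}+\frac1{4m^2}+O(m^{-3}).\tag{1}$$

The same paper reports a surprise. In simulations with groups of stimuli the cube outperformed the ball, although the ball was better for single stimuli. Since the distribution of a neuron's inputs is shaped by the preceding brain area, one may ask how much a better distribution could gain.

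The answer is understood for particular distributions. The relation $\ln M\approx n/(2m)$ between the background size $M$ and the group size appears in Gardner's analysis of sparse perceptrons [4]. Donoho and Tanner [5] and Baldi and Vershynin [6] proved versions of it for Gaussian data. Kaibel [7] found the thresholds for random vertices of the cube.

Less is known for general log-concave distributions, a standard class in stochastic separation theory. The neighborliness theorem of [8] requires $m\le cn/\ln^2(CM/n)$, so it stops at $M=e^{O(\sqrt n)}$. Fisher separability of a whole sample can really fail beyond that scale [9]. Recently Grechuk, Gorban, Mirkes and Tyukin [10] proved that *single* log-concave points can be separated from exponentially many others. Their argument, like the depth estimate in [11], draws its strength from the slicing theorem [12]. These results do not identify the exponent for groups.

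In this work we find the leading term of that exponent for every log-concave family, and the largest possible second term. The coefficient $1/2$ in (1) is universal. The coefficient $1/4$ can be raised to $7/12$ and no further, and any such gain requires skewed stimuli.

## 2 Fundamental problems of group selectivity

A neuron is to detect a group of $m$ independent stimuli and stay silent for $M$ further stimuli from the same distribution. We pose three questions.

1. *Limit: What can no neuron do?* Let the weights be chosen with full knowledge of all $M+m$ stimuli. At what $M$ does the task become impossible?

2. *Universality: What can always be done?* Does a capacity close to (1) persist for every log-concave distribution, if the neuron knows the distribution but sees only the sum of the relevant stimuli?

3. *Optimal code: Which stimuli are best?* Which log-concave distribution gives the largest capacity, and by how much does it exceed (1)?

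## 3 Formal statement of the problem

For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm of the array of entries. For a random array, $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are absolute as well.

### 3.1 Information content and classes of stimuli

The relevant set $\mathcal Y=\{y_1,\dots,y_m\}$ and the background set $\mathcal M=\{x_1,\dots,x_M\}$ consist of independent vectors with a common distribution $\mu$ on $\mathbb R^n$. We write $\bar y=\frac1m\sum_jy_j$.

We assume that $\mu$ is *log-concave*, that is, it has a density $e^{-V}$ with $V:\mathbb R^n\to(-\infty,\infty]$ convex. This includes the uniform distribution in any convex body. An invertible affine map makes $\mu$ *isotropic*, with mean zero and identity covariance. If $X$ has this isotropic distribution, put

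$$\kappa=\mathbb E\,X^{\otimes3},\qquad s(\mu)=\frac{\|\kappa\|^2}{n}=\frac1n\sum_{i,j,k}(\mathbb E X_iX_jX_k)^2 .$$

This is Mardia's skewness [15] per coordinate. It vanishes for centrally symmetric $\mu$, and Chen and Klartag [14] proved that $s(\mu)\le4$.

### 3.2 Neuronal model

As in [1], a neuron with weights $w\in\mathbb R^n$ and threshold $\theta$ responds to $x$ when $\langle w,x\rangle>\theta$. It is *selective* if it responds to all of $\mathcal Y$ and to none of $\mathcal M$. Let $P_\mu(m,M)$ be the probability that a selective neuron exists. Invertible affine maps of the stimuli do not change this probability.

### 3.3 Memory capacity

**Definition 1 (Capacity exponent).** A *family* $\boldsymbol\mu$ is a sequence of distributions $\mu_n$ on $\mathbb R^n$. Its capacity exponent is

$$\alpha_m(\boldsymbol\mu)=\sup\{\alpha\ge0:\ P_{\mu_n}(m,\lceil e^{\alpha n}\rceil)\to1\ \text{as }n\to\infty\}.$$

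In all limits $n\to\infty$ below, $m$ is fixed.

## 4 Limits of memory formation in high dimensions

### 4.1 A bound for all neurons

If $\bar y$ lies in the convex hull of $\mathcal M$, then no neuron is selective. The first theorem says when this happens.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $m\ge2$ and $\delta>0$. Let $(\mu_n)$ be a log-concave family, and let $M=M(n)$ satisfy*

$$\frac{\ln M}{n}\ \ge\ \delta+\min\left\{\ln\frac m{m-1},\ \ \frac12\ln\frac m{m-1}+\frac{s(\mu_n)}{12m^2}+\frac C{m^{41/20}}\right\}.$$

*Then $\bar y\in\operatorname{conv}\mathcal M$ with probability tending to one. In particular, $P_{\mu_n}(m,M)\to0$.*

Appendix B contains the proof.

*Remark 1.* The first term of the minimum has no unspecified constant. For pairs it gives $\alpha_2\le\ln2$ for every log-concave family, whereas (1) achieves $\frac12\ln2$.

### 4.2 A nearly optimal neuron for every distribution

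Let $\Lambda(w)=\ln\int e^{\langle w,x\rangle}d\mu(x)$. For isotropic $\mu$ we define a neuron by

$$w+\nabla\Lambda(w)=2\bar y,\qquad\theta=\langle w,\bar y\rangle-n^{2/3}.\tag{2}$$

The first equation has a unique solution (Appendix A). For Gaussian stimuli it is $w=\bar y$, the direction used in [1].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $m\ge2$, and let $(\mu_n)$ be an isotropic log-concave family. If*

$$\frac{\ln M}n\le\frac1{2m}-\frac C{m^2},$$

*then the neuron (2) is selective with probability tending to one.*

Appendix C contains the proof.

*Remark 2.* The weights (2) are the equilibrium of the rule $\dot w=2\bar y-w-\nabla\Lambda(w)$. The relevant stimuli enter only through their sum, as in the association protocol of [1]. The last term is anti-Hebbian: it subtracts the mean background stimulus, weighted by $e^{\langle w,x\rangle}$.

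### 4.3 The best distribution of stimuli

By Theorem 1, improving the second term of (1) requires skewness. Consider nonnegative firing rates with a budget on total activity and a budget on energy:

$$K_n=\Big\{x\in\mathbb R^n:\ x_i\ge0,\ \ \sum_ix_i\le n,\ \ \sum_ix_i^2\le2n\Big\}.$$

For a real number $z$, let $\hat z$ be the point of $[\frac12,\frac32]$ nearest to $z$. Put $\omega(z)=1-1/\hat z$ and

$$w_i=\omega(\bar y_i)+\frac2m,\qquad i=1,\dots,n.\tag{3}$$

Each weight is a saturating function of the input to that synapse alone.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $m\ge4$, and let $\mu_n$ be uniform in $K_n$. If*

$$\frac{\ln M}n\le\frac1{2m}+\frac7{12m^2}-\frac C{m^{5/2}},$$

*then the neuron with weights (3) and a suitable deterministic threshold is selective with probability tending to one.*

Appendix D contains the proof.

**Corollary 1.** *For $m\ge2$, every log-concave family satisfies $|\alpha_m(\boldsymbol\mu)-\frac1{2m}|\le C/m^2$. The supremum over all log-concave families is*

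$$\sup_{\boldsymbol\mu}\alpha_m(\boldsymbol\mu)=\frac1{2m}+\frac7{12m^2}+O(m^{-41/20}).$$

*The same formula holds for the supremum over uniform distributions in convex bodies. For centrally symmetric log-concave families it holds with $\frac14$ in place of $\frac7{12}$.*

Indeed, the upper bounds follow from Theorem 1 with $s\le4$ or $s=0$, since $\frac14+\frac4{12}=\frac7{12}$. The lower bounds are Theorem 2, Theorem 3 and (1). The cases $m=2,3$ are absorbed by the constants.

## 5 Discussion

Theorem 1 has an information-theoretic explanation. Given the sum $S_m$ of the relevant stimuli, each of them has conditional mean $\bar y$. Consequently, every half-space containing $\bar y$ has probability at least about $e^{-a_m}$, where $a_m=h(S_m)-h(S_{m-1})$ is the information that the sum carries about one summand.

The bound $a_m\le n\ln\frac m{m-1}$ follows from a convexity argument of Cover and Zhang [17], developed by Yu [18]. The sharp bound needs two further steps.

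The first is an expansion of $h(S_m)$ with an error proportional to $n$ (Lemma 5). In fixed dimension, such expansions are due to Bobkov, Chistyakov and Götze [19]. Convergence rates with controlled dependence on the dimension are studied in [21–24]. We need the exact leading coefficient uniformly in the dimension, and obtain it by adapting the projection method of Johnson and Barron [20].

The second step passes from $h(S_m)$ to its increments, whose correction term is smaller than the error in that expansion. It is classical that $a_m$ is nonincreasing [25]. We show that it decreases at least at the Gaussian rate, up to $O(n/m^3)$. This follows by applying the estimate behind Theorem 2 to the conditional distribution of one stimulus given the sum.

Both features of $K_n$ are used in Theorem 3. The simplex makes the coordinates nearly exponential, which gives the greatest skewness, and the ball removes background stimuli of large norm. Without the ball, the computation in Appendix D gives $\frac1{12}$ instead of $\frac7{12}$. The related intersection of a simplex and a sphere was studied, for other purposes, by Chatterjee [16].

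The cube is centrally symmetric, so it cannot improve either term of (1). This does not conflict with the simulations in [1], which concern finite dimensions and use different thresholds for the two bodies.

Our constants are not explicit. Apart from the bound in Remark 1, the results are therefore informative for large $m$. We do not determine the exact optimal exponent for a given $m$, nor the smallest possible second coefficient.

## 6 Conclusion

For large groups, the capacity exponent found in [1] is correct to leading order for all log-concave stimuli, and no choice of weights improves that order. Within this class the quantity $m\alpha_m$, the information stored per synapse, can be raised from $\frac12+\frac1{4m}$ to $\frac12+\frac7{12m}$ nats, up to $o(1/m)$, and no further. Nonnegative rates under activity and energy budgets reach this limit with a local rule for the weights.

## Appendix A. Tools and the equation for the weights

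We quote five results. In the first three, $X$ is isotropic and log-concave in $\mathbb R^n$. Throughout, $G$ is a standard Gaussian vector.

- **(P)** The Kannan–Lovász–Simonovits theorem (see [13]). There is an absolute constant $C_0$ such that $\|u(X)-\mathbb Eu(X)\|_2^2\le C_0\|\nabla u(X)\|_2^2$ for locally Lipschitz $u$. Summing over entries extends this to tensor-valued $u$.
- **(S)** [14]. $\|\mathbb EX^{\otimes3}\|^2\le4n$.
- **(W)** [28], combined with (P). For independent copies $X_j$ of $X$, there is a coupling with $\|k^{-1/2}\sum_{j\le k}X_j-G\|_2^2\le C_0n/k$.
- **(V)** [27]. If $Z$ has a log-concave density $f$ on $\mathbb R^n$, then $\operatorname{Var}\ln f(Z)\le n$.
- **(H)** [29, Theorem 14]. Let $q(z)$ be the infimum of the $\mu$-measures of closed half-spaces containing $z$. If $Mq(z)\ge3n$, then $z$ lies in the convex hull of $M$ independent samples from $\mu$ with probability at least $1-2^{-n}$.

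We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use Prékopa's theorem that marginals and convolutions preserve log-concavity. We also use Gibbs' inequality in two forms: $\mathrm{KL}(\nu\|\mu)\ge\int u\,d\nu-\ln\int e^ud\mu$, and $h(Z)\le\mathbb EV(Z)$ for any density $e^{-V}$.

**Lemma 1.** *Let $X$ be isotropic and log-concave, with third and fourth cumulant tensors $\kappa$ and $\kappa_4$.*

*(a) For vectors $v$ and symmetric matrices $A,B$,*
$$|\kappa(A,v)|\le C\|A\|\|v\|,\qquad|\kappa_4(A,B)|\le C\|A\|\|B\|.$$

*(b) For smooth Lipschitz tensor-valued $u$,*
$$\|\mathbb E[u(X)\otimes X]-\mathbb E\nabla u(X)\|\le C\|\nabla u(X)-\mathbb E\nabla u(X)\|_2\le C\|\nabla^2u(X)\|_2.$$

*(c) Let $W=m^{-1/2}\sum_{j\le m}X_j$ for independent copies $X_j$ of $X$, and let $\varphi$ be a smooth Lipschitz vector field. For $1\le k\le m$, in any orthonormal basis,*
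$$\big|\mathbb E[\langle W,\varphi(W)\rangle-\operatorname{div}\varphi(W)]\big|\le\frac C{\sqrt k}\sum_{i=1}^n\big\|\mathbb E[\nabla\varphi_i(W)\mid X_1,\dots,X_k]\big\|_2 .$$

*Proof.* (a) By (P), $\operatorname{Var}\langle AX,X\rangle\le4C_0\|A\|^2$. Apply Cauchy–Schwarz to
$$\kappa(A,v)=\operatorname{Cov}(\langle AX,X\rangle,\langle v,X\rangle),\qquad\kappa_4(A,B)=\operatorname{Cov}(\langle AX,X\rangle,\langle BX,X\rangle)-2\langle A,B\rangle.$$

(b) Put $\tilde u(x)=u(x)-(\mathbb E\nabla u)x$. The left side equals $\|\mathbb E[\tilde u(X)\otimes X]\|$. By Bessel's inequality this is at most $\|\tilde u-\mathbb E\tilde u\|_2$. Now apply (P) twice.

(c) Let $g(x)=\mathbb E[\varphi(W)\mid X_1=x]$, so that $\sqrt m\,\nabla g(X_1)=\mathbb E[\nabla\varphi(W)\mid X_1]$. By symmetry of the summands,

$$\mathbb E[\langle W,\varphi(W)\rangle-\operatorname{div}\varphi(W)]=\sqrt m\ \mathbb E[\langle X,g(X)\rangle-\operatorname{div}g(X)].\tag{4}$$

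Applying (b) to each component $g_i$ bounds the absolute value of (4) by $C\sum_i\|\mathbb E[\nabla\varphi_i\mid X_1]-\mathbb E\nabla\varphi_i\|_2$. The vectors $\mathbb E[\nabla\varphi_i\mid X_j]-\mathbb E\nabla\varphi_i$, $j\le k$, have equal norms. They are the projections of $\mathbb E[\nabla\varphi_i\mid X_1,\dots,X_k]$ onto $k$ mutually orthogonal subspaces, which gives the factor $k^{-1/2}$. $\square$

Now let $X\sim\mu$ be isotropic and log-concave. The set $\{\Lambda<\infty\}$ is open, because integrable log-concave functions decay exponentially. The function $\Lambda$ is convex, lower semicontinuous, and smooth on this set. Hence the maximum in

$$\Psi(y)=\max_w\big\{\langle w,y\rangle-\Lambda(w)-\tfrac12\|w\|^2\big\}$$

is attained at the unique solution $w(y)$ of $w+\nabla\Lambda(w)=y$. By the implicit function theorem $\Psi$ is smooth, with

$$\nabla\Psi=w(y),\qquad\nabla^2\Psi=R:=(\mathrm{Id}+\Sigma)^{-1},\qquad\Sigma:=\nabla^2\Lambda(w(y)).$$

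In particular, $w(\cdot)$ is 1-Lipschitz and $w(0)=0$. Put $F(z)=\Psi(2z)-\|z\|^2$. Then $F$, $\nabla F$ and $\nabla^2F$ vanish at the origin. For $w=w(2z)$,

$$\langle w,z\rangle-\Lambda(w)=\Psi(2z)+\tfrac12\|w\|^2-\langle w,z\rangle\ \ge\ \tfrac12\|z\|^2+F(z).\tag{5}$$

**Lemma 2.** *For all real $\lambda$, $|\mathbb EF(\lambda X)|\le Cn|\lambda|^3$. Moreover, $|\mathbb EF(\bar y)|\le Cn/m^2$.*

*Proof.* The derivatives of $\Lambda$ at $w$ are the cumulants of the log-concave distribution $e^{\langle w,x\rangle-\Lambda(w)}d\mu(x)$, whose covariance is $\Sigma$. Let $k_3,k_4$ be the cumulants of its image under $\Sigma^{-1/2}$. They obey Lemma 1(a). The symmetric matrices $P=\Sigma^{1/2}R$ and $Q=\Sigma R$ have operator norm at most one. Differentiating $R$ gives

$$\nabla^3\Psi(a,b,c)=-k_3(Pa,Pb,Pc),$$
$$\nabla^4\Psi(a,b,c,d)=-k_4(Pa,Pb,Pc,Pd)+\sum\big\langle k_3(Pa,Pb,\cdot),\,Qk_3(Pc,Pd,\cdot)\big\rangle,$$

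where the sum is over the three pairings of $a,b,c,d$. The first formula gives $\|\nabla^3\Psi(a,\cdot,\cdot)\|\le C\|a\|$.

In the second formula, take the trace over $a=b$. The result is a sum of bilinear forms in $(c,d)$ of three kinds:

- the form $-k_4(P^2,Pc,Pd)$, of norm at most $C\|P^2\|\le C\sqrt n$;
- the form $k_3(v,Pc,Pd)$ with $v=Qk_3(P^2,\cdot)$, of norm at most $C\|v\|\le C\sqrt n$;
- two forms bounded by $\|k_3(Pc,\cdot,\cdot)\|\,\|k_3(Pd,\cdot,\cdot)\|\le C\|c\|\|d\|$, and hence of norm at most $C\sqrt n$.

Thus, with $\Delta$ the Laplacian, for every $z$,

$$\|\nabla^2F(z)\|\le C\|z\|,\qquad\|\nabla^2\Delta F(z)\|\le C\sqrt n.\tag{6}$$

Since $X$ is centred, Cauchy–Schwarz, (P) and (6) give
$$\Big|\frac d{d\lambda}\mathbb EF(\lambda X)\Big|=|\mathbb E\langle X,\nabla F(\lambda X)\rangle|\le C\sqrt n\,|\lambda|\,\|\nabla^2F(\lambda X)\|_2\le Cn\lambda^2 .$$
This proves the first claim.

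The vector $W=\sqrt m\,\bar y$ is isotropic and log-concave. The same computation for $\Delta F$ gives $|\mathbb E\Delta F(\lambda W)|\le Cn\lambda^2$. Lemma 1(c), with $k=m$ and $\varphi(x)=\nabla F(\lambda x)$, gives
$$\Big|\frac d{d\lambda}\mathbb EF(\lambda W)-\lambda\,\mathbb E\Delta F(\lambda W)\Big|\le\frac{Cn\lambda^2}{\sqrt m}.$$
Integrating over $0\le\lambda\le m^{-1/2}$ proves the second claim. $\square$

## Appendix B. Proof of Theorem 1

We may assume that $\mu=\mu_n$ is isotropic. Let $f_k$ be the density of $S_k=y_1+\dots+y_k$, and put
$$a_m=h(S_m)-h(S_{m-1})=I(y_1;S_m).$$
Given $S_m$, the vector $y_1$ has a log-concave distribution $\nu$, with density $f_1(x)f_{m-1}(S_m-x)/f_m(S_m)$. By symmetry its mean is $\bar y$.

**1. Reduction to entropy.** We first compare depth with relative entropy, by a version of an inequality of Brazitikos and Chasapis [26]. Fix a unit vector $v$ and let $T(\tau)=\mu\{x:\langle v,x\rangle\ge\tau\}$. This function is log-concave, and $T(\langle v,x\rangle)$ is uniform on $(0,1)$ under $\mu$. Hence
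$$u(x)=-(1-1/n)\ln T(\langle v,x\rangle)$$
is convex, and $\int e^ud\mu=n$. The inequalities of Gibbs and Jensen give $\mathrm{KL}(\nu\|\mu)\ge u(\bar y)-\ln n$. Taking the supremum over $v$,
$$(1-1/n)\ln\frac1{q(\bar y)}\le\mathrm{KL}(\nu\|\mu)+\ln n .$$

The random variable
$$\mathrm{KL}(\nu\|\mu)=\mathbb E[\ln f_{m-1}(S_m-y_1)-\ln f_m(S_m)\mid S_m]$$
has mean $a_m$. By (V), its variance is at most $4n$. Step 2 will show that $a_m\le n$. So $\ln(1/q(\bar y))\le a_m+n^{2/3}$ with probability tending to one. By (H), the conclusion of the theorem holds whenever $\ln M\ge a_m+\delta n$. It remains to bound $a_m$.

**2. The first bound.** Let $e^{-V}$ be the density of $S_{m-1}/(m-1)$. The vector $\bar y$ is the average of the $m$ leave-one-out means, each of which has this density. By convexity of $V$,
$$h(S_m/m)\le\mathbb EV(\bar y)\le h(S_{m-1}/(m-1)).$$
Equivalently, $a_m\le n\ln\frac m{m-1}$.

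**3. Decrease of $a_m$.** Let $m\ge3$. Since $I(y_1;S_m,y_2)=a_{m-1}$, the chain rule gives
$$a_{m-1}-a_m=I(y_1;y_2\mid S_m)=\mathbb E\,\mathrm{KL}(\nu'\|\nu),$$
where $\nu'$ is the distribution of $y_1$ given $(S_m,y_2)$. The mean of $\nu'$ is
$$\frac{S_m-y_2}{m-1}=\bar y-\frac{y_2-\bar y}{m-1}.$$

Condition on $S_m$ and apply an affine map that makes $\nu$ isotropic. The image $U$ of $y_2$ has this isotropic distribution, and the mean of $\nu'$ becomes $z=-U/(m-1)$. By Gibbs' inequality with a linear function and by (5), $\mathrm{KL}(\nu'\|\nu)\ge\frac12\|z\|^2+F(z)$, where $F$ is built from the distribution of $U$. Lemma 2 therefore yields

$$a_{m-1}-a_m\ge\frac n{2(m-1)^2}-\frac{Cn}{m^3}.\tag{7}$$

**4. The second bound.** Put
$$D_m=h(G)-h(S_m/\sqrt m),\qquad d_m=a_m-\frac n2\ln\frac m{m-1}=D_{m-1}-D_m .$$
We have $\ln\frac{m-1}{m-2}-\ln\frac m{m-1}=(m-1)^{-2}+O(m^{-4})$. So (7) implies $d_m\le d_{m-1}+Cn/m^3$.

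Let $m\ge32$ and $1\le j\le m/2$. Then $d_m\le d_{m-i}+Cnj/m^3$ for $0\le i<j$. Average over $i$, and use (S) and Lemma 5 of Appendix E:
$$d_m\le\frac{D_{m-j}-D_m}j+\frac{Cnj}{m^3}\le\frac{\|\kappa\|^2}{12m^2}+Cn\Big(\frac1{j\,m^{11/10}}+\frac j{m^3}\Big).$$
The choice $j=\lfloor m^{19/20}/2\rfloor$ gives
$$\frac{a_m}n\le\frac12\ln\frac m{m-1}+\frac{s(\mu)}{12m^2}+\frac C{m^{41/20}} .$$
For $m<32$ this follows from Step 2 after enlarging $C$. $\square$

## Appendix C. Proof of Theorem 2

The weights (2) are $w=w(2\bar y)$. Consider the functions
$$\eta_j=\langle w,y_j-\bar y\rangle\quad(1\le j\le m),\qquad \eta_0=\tfrac12\|\bar y\|^2+F(\bar y)$$
of the isotropic log-concave vector $\mathbf y=(y_1,\dots,y_m)\in\mathbb R^{mn}$. The map $w(\cdot)$ is 1-Lipschitz and vanishes at zero, so their gradients have norm at most $C\|\mathbf y\|$. By (P), their variances are at most $Cmn$.

The variables $\eta_1,\dots,\eta_m$ are identically distributed and sum to zero, so each has mean zero. By Lemma 2, $\mathbb E\eta_0\ge\frac n{2m}-\frac{C_1n}{m^2}$ for an absolute constant $C_1$. Chebyshev's inequality and (5) show that, with probability tending to one,
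$$\min_j\langle w,y_j\rangle>\theta,\qquad\theta-\Lambda(w)\ge\frac n{2m}-\frac{C_1n}{m^2}-2n^{2/3}.$$

Given $\mathcal Y$, a background stimulus triggers a response with probability at most $e^{\Lambda(w)-\theta}$, by Markov's inequality. A union bound over $\mathcal M$ proves the theorem with $C=C_1+1$. $\square$

## Appendix D. Proof of Theorem 3

**1. Comparison with a product distribution.** Let $\gamma$ have density $e^{-\sum x_i}$ on the positive orthant. By the central limit theorem for $(\sum x_i,\sum x_i^2)$, the set $K_n\cap\{\sum x_i\ge n-\sqrt n\}$ has $\gamma$-measure at least $c$ for large $n$. Hence $K_n$ has volume at least $ce^{n-\sqrt n}$. The density of $\gamma$ is at least $e^{-n}$ on $K_n$, so

$$\mu_n\le Ce^{\sqrt n}\,\mathbf 1_{K_n}\gamma.\tag{8}$$

**2. The exponent of the neuron.** Let $\xi$ be a standard exponential variable, and let $\zeta$ be the mean of $m$ independent copies of it. Define
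$$\ell(v,\beta)=\ln\mathbb E\exp\big(v(\xi-1)-\beta(\xi^2-4\xi+2)\big).$$
On $[-1,\frac13]\times[0,\frac18]$ we have $v+4\beta\le\frac56$, so $\ell$ has bounded derivatives of each order there. Put $b=1/(2m)$ and $\omega_i=\omega(\bar y_i)\in[-1,\frac13]$. Then $w_i=\omega_i+4b$.

On $K_n$ we have $2n-\|x\|^2\ge0$. By (8), for fixed $w$ and $\theta$,

$$\begin{aligned}\mu_n\{x:\langle w,x\rangle>\theta\}&\le Ce^{\sqrt n}\int e^{\langle w,x\rangle-\theta+b(2n-\|x\|^2)}d\gamma(x)\\&=C\exp\Big(\sqrt n-\theta+4bn+\sum_i[\ell(\omega_i,b)+\omega_i]\Big).\end{aligned}\tag{9}$$

Suppose for a moment that the $y_j$ are drawn from $\gamma$. Then $\langle w,y_j\rangle$ and the sum in (9) are sums of $n$ i.i.d. variables with exponential tails. Their means are, respectively,
$$n\big(\mathbb E[\omega(\zeta)\zeta]+4b\big)\qquad\text{and}\qquad n\,\mathbb E[\ell(\omega(\zeta),b)+\omega(\zeta)].$$
For fixed $\delta>0$, a deviation of $\delta n$ has probability exponentially small in $n$. By (8), this remains true when the $y_j$ are drawn from $\mu_n$.

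Take $\theta=n(\mathbb E[\omega(\zeta)\zeta]+4b-\delta)$. With probability tending to one, the neuron responds to all of $\mathcal Y$ and (9) is at most $e^{-n(A-3\delta)}$, where
$$A=\mathbb E\big[\omega(\zeta)(\zeta-1)-\ell(\omega(\zeta),b)\big].$$

**3. Evaluation of $A$.** Let $z\in[\frac12,\frac32]$ and $v=1-1/z$. Tilting by $e^{v\xi}$ turns $\xi$ into an exponential variable of mean $z$. Therefore
$$v(z-1)-\ell(v,0)=z-1-\ln z,\qquad\partial_\beta\ell(v,0)=-2(z-1)^2 .$$
Also $\partial_\beta^2\ell(0,0)=\operatorname{Var}(\xi^2-4\xi)=4$. Taylor's formula gives
$$v(z-1)-\ell(v,b)=z-1-\ln z+2b(z-1)^2-2b^2+O(b^2|z-1|+b^3).$$

The event $|\zeta-1|>\frac12$ has probability at most $2e^{-cm}$. By Cauchy–Schwarz, it contributes $O(e^{-cm})$ to each expectation involved. Moreover, $\mathbb E(\zeta-1)^2=1/m$ and
$$\mathbb E[\zeta-1-\ln\zeta]=\ln m-\frac{\Gamma'(m)}{\Gamma(m)}=\frac1{2m}+\frac1{12m^2}+O(m^{-4}).$$
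Consequently,
$$A=\frac1{2m}+\frac1{12m^2}+\frac1{m^2}-\frac1{2m^2}+O(m^{-5/2})=\frac1{2m}+\frac7{12m^2}+O(m^{-5/2}).$$
Choose $\delta=m^{-3}$ and take a union bound over $\mathcal M$. $\square$

## Appendix E. Auxiliary results

Here $X$ is isotropic and log-concave, $\kappa=\mathbb EX^{\otimes3}$, and $G$ is independent of $X$. For a vector $Z$ with density $p$, let $\mathcal I(Z)=\|\nabla\ln p(Z)\|_2^2$ be its Fisher information. We use these classical facts.

- The density of $X+\sigma G$ is $e^{-V}$ with $V$ smooth and $0\le\nabla^2V\le\sigma^{-2}\mathrm{Id}$. This justifies the integrations by parts below.
- $\mathcal I(X+\sigma G)$ is nonincreasing in $\sigma$ and is at most $n/\sigma^2$.
- De Bruijn's identity: $\frac d{d\tau}h(X+\sqrt\tau G)=\frac12\mathcal I(X+\sqrt\tau G)$.
- Stam's inequality: $\mathcal I(k^{-1/2}\sum_{j\le k}Z_j)\le\mathcal I(Z_1)$ for i.i.d. $Z_j$.

**Lemma 3.** *For $0<t<1$, the vector $Y=\sqrt{1-t}\,X+\sqrt t\,G$ satisfies $\mathcal I(Y)\le Cnt^{-2/3}$.*

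*Proof.* Let $0<\sigma\le\frac18$, $k=\lceil\sigma^{-2/3}\rceil$ and $\eta=\sigma\sqrt k\le\frac12$. Let $Z=X+\sigma G$ have density $e^{-V}$.

Let $Z'$ be the mean of $k$ independent copies of $X$. Couple it with a standard Gaussian vector $G'$ as in (W), with the pair $(Z',G')$ independent of $Z$. Put
$$U=(1-\eta)Z+\eta Z',\qquad E=\sigma G'-\eta Z'.$$
Then $\|E\|_2^2\le C_0n\sigma^2/k$. Jensen's inequality gives $\mathbb EV(Z')\le\mathbb EV(X)\le\mathbb EV(Z)=h(Z)$. Hence $\mathbb EV(U)\le h(Z)$.

The function $B(x)=V(x)-V(Z)-\langle\nabla V(Z),x-Z\rangle$ is nonnegative, and its Hessian is at most $\sigma^{-2}\mathrm{Id}$. It follows that $\|\nabla B\|^2\le2B/\sigma^2$, and therefore
$$B(U+E)\le2B(U)+\|E\|^2/\sigma^2 .$$
We have $\mathbb E\nabla V(Z)=0$ and $\mathbb E\langle\nabla V(Z),Z\rangle=n$. So for both $x=U$ and $x=U+E$,
$$\mathbb EB(x)=\mathbb EV(x)-h(Z)+\eta n .$$
In particular $\mathbb EB(U)\le\eta n$, and
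$$h(U+E)\le\mathbb EV(U+E)\le h(Z)+\eta n+C_0n/k .$$

On the other hand, $U+E=(1-\eta)Z+\sigma G'$, so $h(U+E)\ge n\ln(1-\eta)+h(X+\sqrt2\sigma G)$. Combining the two estimates with de Bruijn's identity,
$$\frac{\sigma^2}2\,\mathcal I(X+\sqrt2\sigma G)\le h(X+\sqrt2\sigma G)-h(X+\sigma G)\le Cn\sigma^{2/3}.$$
Rescaling proves the lemma for $t\le1/33$. For larger $t$, use $\mathcal I(Y)\le n/t$. $\square$

**Lemma 4.** *Let $m\ge4$, and let $Y_1,\dots,Y_m$ be independent copies of the vector $Y$ of Lemma 3. Put $W=m^{-1/2}\sum_jY_j$ and $J_m(t)=\mathcal I(W)-n$. Then*

$$0\le J_m(t)\le\frac{Cn}{m\,t^{2/3}},\tag{10}$$

$$\Big|J_m(t)-\frac{(1-t)^3\|\kappa\|^2}{2m}\Big|\le Cn(1-t)\Big(\frac1{t^2m^{3/2}}+\frac1{t^4m^2}\Big).\tag{11}$$

*Proof.* The vector $Y$ is isotropic and log-concave, with third cumulant $\kappa'=(1-t)^{3/2}\kappa$. Let $p$ be the density of $W$, and put $r(x)=x+\nabla\ln p(x)$. Integration by parts gives $J:=J_m(t)=\|r(W)\|_2^2$ and

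$$\mathbb E\langle r(W),\varphi(W)\rangle=\mathbb E[\langle W,\varphi(W)\rangle-\operatorname{div}\varphi(W)]\tag{12}$$

for Lipschitz or polynomial $\varphi$. Let $r_1$ be the corresponding map for $Y$. It satisfies $\|r_1(Y)\|_2^2\le n(1-t)/t$.

**1. Proof of (10).** Take $k=\lfloor m/2\rfloor$ and $W'=m^{-1/2}\sum_{j>k}Y_j$. Let $\rho$ be the gradient of the log-density of $W'$, evaluated at $W'$. Choose an orthonormal basis in which $\mathbb E\,\rho\otimes\rho=\operatorname{diag}(\lambda_i)$. By Stam's inequality, $\sum_i\lambda_i\le2\mathcal I(Y)$.

Since $r$ is a gradient, $\nabla r_i=\partial_ir$. Integrating by parts in $W'$,
$$U_i:=\mathbb E[\nabla r_i(W)\mid Y_1,\dots,Y_k]=-\mathbb E[r(W)\rho_i\mid Y_1,\dots,Y_k].$$
The variables $\rho_i/\sqrt{\lambda_i}$ are orthonormal and independent of $Y_1,\dots,Y_k$. Bessel's inequality gives $\sum_i\|U_i\|_2^2/\lambda_i\le J$. By (12) with $\varphi=r$, Lemma 1(c) and Cauchy–Schwarz,
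$$J\le\frac C{\sqrt k}\sum_i\|U_i\|_2\le C\sqrt{\frac{J\,\mathcal I(Y)}k}.$$
Lemma 3 now gives (10).

**2. The lower bound in (11).** In (12) take $\varphi_i(x)=\sum_{j,l}\kappa'_{ijl}(x_jx_l-\delta_{jl})$. The right side equals $\|\kappa'\|^2/\sqrt m$. The fourth cumulant of $W$ is that of $Y$ divided by $m$, so Lemma 1(a) gives $\|\varphi(W)\|_2^2\le(2+C/m)\|\kappa'\|^2$. By Cauchy–Schwarz, $J\ge\|\kappa'\|^2/(2m+C)$. Together with (S), this suffices.

**3. The upper bound in (11).** Define
$$u(y)=\mathbb E\,r\big((y+Y_3+\dots+Y_m)/\sqrt m\big),\qquad g(y)=\mathbb E\,u(y+Y_2).$$
Bessel's inequality for Hermite polynomials gives, for Lipschitz $f$,
$$\|\nabla_x^3\,\mathbb Ef(x+\sigma G)\|^2\le6\sigma^{-6}\,\mathbb E\|f(x+\sigma G)\|^2 .$$
The argument of $r$ in the definition of $u$ contains an independent Gaussian summand of variance $t(m-2)/m\ge t/2$ in each coordinate. With Jensen's inequality we obtain

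$$\|\nabla^3g(Y_1)\|_2\le\|\nabla^3u(Y_1+Y_2)\|_2\le\varepsilon:=C(tm)^{-3/2}\sqrt J.\tag{13}$$

Let $H=\mathbb E\nabla^2g(Y)$. Choose the quadratic polynomial map $\pi$ with $\nabla^2\pi=H$ for which $g-\pi$ and $\nabla(g-\pi)$ have mean zero. Three applications of (P) give $\|g(Y)-\pi(Y)\|_2\le C\varepsilon$. By isotropy,
$$\mathbb E\langle r_1(Y),\pi(Y)\rangle=\mathbb E[\langle Y,\pi(Y)\rangle-\operatorname{div}\pi(Y)]=\tfrac12\langle H,\kappa'\rangle .$$
Identities (12) and (4) now yield

$$J=\sqrt m\,\mathbb E\langle r_1(Y),g(Y)\rangle\le\sqrt m\,\Big(\tfrac12\|H\|\,\|\kappa'\|+C\varepsilon\sqrt{n(1-t)/t}\Big).\tag{14}$$

To bound $H$, we compare it with
$$T=\mathbb E[r(W)\otimes Y_2\otimes Y_1]=\mathbb E[u(Y_1+Y_2)\otimes Y_2\otimes Y_1].$$
The products of a coordinate of $Y_a$ and a coordinate of $Y_b$, over all $a<b$, form an orthonormal system. Bessel's inequality therefore gives $\binom m2\|T\|^2\le J$.

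Put $\chi(y)=\mathbb E[u(y+Y_2)\otimes Y_2]-\nabla g(y)$. Then
$$T-H=\mathbb E[\chi(Y_1)\otimes Y_1]+\big(\mathbb E[\nabla g(Y_1)\otimes Y_1]-\mathbb E\nabla^2g(Y_1)\big).$$
The second term has norm at most $C\varepsilon$, by Lemma 1(b) and (13). Lemma 1(b) applied to $\nabla u(y+\cdot)$ gives $\|\nabla\chi(Y_1)\|_2\le C\varepsilon$. By Bessel's inequality and (P), the first term also has norm at most $C\varepsilon$. Thus
$$\|H\|\le\sqrt{\frac{2J}{m(m-1)}}+C\varepsilon .$$

Insert this in (14). By (S), $\|\kappa'\|\le2\sqrt{n(1-t)}$, and we obtain
$$\sqrt J\le\frac{\|\kappa'\|}{\sqrt{2(m-1)}}+\frac{C\sqrt{n(1-t)}}{t^2m}.$$
Squaring completes the proof. $\square$

**Lemma 5.** *Let $m\ge16$, and let $S_m$ be a sum of $m$ independent copies of $X$. In every dimension,*
$$\Big|h(G)-h(S_m/\sqrt m)-\frac{\|\kappa\|^2}{12m}\Big|\le\frac{Cn}{m^{11/10}} .$$

*Proof.* The vector $W$ of Lemma 4 is distributed as $\sqrt{1-t}\,S_m/\sqrt m+\sqrt t\,G$. The integrated form of de Bruijn's identity (see [21, (2.2)]) reads
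$$h(G)-h(S_m/\sqrt m)=\int_0^1\frac{J_m(t)}{2(1-t)}\,dt .$$
The main term of (11) contributes $\int_0^1(1-t)^2\|\kappa\|^2/(4m)\,dt=\|\kappa\|^2/(12m)$.

Let $t_0=m^{-3/10}<\frac12$. Use (10) and (S) on $(0,t_0)$, and (11) on $(t_0,1)$. The total error is at most
$$Cn\Big(\frac{t_0^{1/3}}m+\frac1{t_0m^{3/2}}+\frac1{t_0^3m^2}\Big)\le\frac{Cn}{m^{11/10}}.\qquad\square$$
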